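# UNBOUNDED END EFFECTS IN DENUMERABLE STATE DYNAMIC PROGRAMMING AND IGLEHART'S CONJECTURE FOR QUASI-CONVEX INVENTORY COSTS

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

Let $v_n$ be the minimal $n$-stage expected cost, without terminal cost, and let $g$ be the minimal average cost. Hordijk and Tijms proved under a boundedness assumption that $v_n-ng$ has a finite limit. They deduced Iglehart's conjecture for the inventory model with a convex holding and shortage cost $L$. We determine how far the convexity and the boundedness can be relaxed.

Suppose $L$ is quasi-convex and tends to infinity in both directions, the unit ordering cost is positive, and the demand $\xi$ has a finite mean and ultimately positive probabilities. Then the conjecture is true if and only if $\sum_x xP\{\xi\ge x\}/(1+L(-x))<\infty$. Otherwise $v_n-ng$ tends to $-\infty$, and we find its leading term.

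For the general model we give a necessary and sufficient condition when the costs are near-monotone and a reference state is accessible. For irreducible aperiodic models we find the exact worst-case order of $v_n-ng$ under moment bounds on the return times and the relative values.

## 1. Introduction.

Hordijk and Tijms [10] proved that $v_n(i)-ng$ converges in a denumerable state model satisfying five assumptions (see also [9], [11]). The first provides a solution $(g,v)$ of the optimality equation. The next three concern the chain structure, and the fifth requires $v_1-v$ to be bounded. Their application is Iglehart's conjecture [13] for the inventory model with convex costs; another proof is in [12].

For an uncontrolled ergodic chain it is enough that $v$ has a finite stationary mean. In the inventory model, the optimality of $(s,S)$ policies needs only quasi-convexity (Veinott [15], Zheng [16], Feinberg and Liang [7]). So one might expect that boundedness can be replaced by integrability, and convexity by quasi-convexity. We show that both replacements fail, and by how much.

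Sufficient conditions allowing an unbounded $v$ were given by Sennott [14], Aviv and Federgruen [2], Chen and Meyn [4], and Arapostathis and Borkar [1]. Cavazos-Cadena and Fernández-Gaucherand [3] characterized, under a Lyapunov function condition, the convergence of the differences $v_n(i)-v_n(j)$ and $v_n(i)-v_{n-1}(i)$. That property is weaker than the convergence of $v_n-ng$. Feinberg and Liang [7] observed that without a terminal cost the finite period inventory problem need not have an optimal $(s,S)$ policy. As far as we know, none of these papers contains the criteria or the growth rates obtained here.

Section 2 states the results for the general model, which are proved in the appendix. Section 3 treats the inventory model.

## 2. The growth of $ng-v_n$ in denumerable state dynamic programming.

The state space $I$ is denumerable, the decision sets $A(i)$ are finite, the costs $c(i,a)$ are non-negative, and the transition probabilities are $p_{ij}(a)$. A policy $R$ may use the history and may randomize; a stationary policy does neither. The states and decisions are $X_t$ and $\Delta_t$, $t=0,1,\dots$. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. Let $v_0=0$ and

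$$v_n(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_j p_{ij}(a)v_{n-1}(j)\Big\}.\tag{2.1}$$

We suppose throughout that finite numbers $g\ge0$ and $v(i)$ satisfy

$$v(i)=\min_{a\in A(i)}\Big\{c(i,a)-g+\sum_j p_{ij}(a)v(j)\Big\},\qquad i\in I,\tag{2.2}$$

with absolutely convergent sums. Assumption 1 of [10] asks in addition that $E_R\,v(X_n)/n\to0$ for every policy and initial state. Assumptions 2–4 of [10] hold whenever every stationary policy gives an irreducible, aperiodic, positive recurrent chain. The conclusion of [10] is that, for a finite constant $\lambda$,

$$\lim_{n\to\infty}\{v_n(i)-ng\}=v(i)-\lambda .\tag{2.3}$$

**Assumption A.** *There is a stationary policy $f$ attaining the minimum in (2.2) under which some state $z$ is aperiodic and positive recurrent. The stationary distribution $\pi$ on the class $I_f$ of $z$ satisfies $\sum_j\pi_jv^-(j)<\infty$.*

**Assumption B.** *There are a finite set $F$ and an $\varepsilon>0$ such that $c(i,a)\ge g+\varepsilon$ for all $i\notin F$ and $a\in A(i)$. Under each stationary policy, $z$ can be reached from each state of $F$.*

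Assumption B is the usual near-monotone setting (cf. [1], [4]). It allows policies under which the system drifts away for ever.

Let the system start in $z$ and let $\tau$ be the time of the first return to $z$. Define

$$J_n(R)=E_R\sum_{t=0}^{\min(\tau,n)-1}\{g-c(X_t,\Delta_t)\},\qquad w_n=\max_R J_n(R).\tag{2.4}$$

Thus $w_n$ is the most that can be saved, relative to $g$ per stage, in one cycle cut off after $n$ stages. The maximum is attained because the decision sets are finite.

**Theorem 1.** *Suppose assumptions A and B hold.*

*(a) If $\sum w_n^+<\infty$, then (2.3) holds for all $i\in I_f$.*

*(b) If $\sum w_n^+=\infty$, then $v_n(i)-ng\to-\infty$ for all $i\in I_f$. If moreover $\sum w_n^+/n<\infty$, then $ng-v_n(z)$ has the exact order $\sum_{k\le n}w_k^+$.*

We turn to moment conditions. For $1\le p,q<\infty$, let $\mathcal M(p,q)$ be the class of models with the following properties. Assumption 1 of [10] holds. Every stationary policy $h$ gives an irreducible, aperiodic, positive recurrent chain, with stationary distribution $\pi(h)$. For some state $z$,

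$$\sup_R E_R\,\tau^p<\infty\qquad\text{and}\qquad\sup_h\sum_j\pi_j(h)|v(j)|^q<\infty .\tag{2.5}$$

These models satisfy assumption A and assumptions 1–4 of [10].

**Theorem 2.**

*(a) If $q>1$ and $q(p-1)>1$, then (2.3) holds for all $i$ in every model of $\mathcal M(p,q)$.*

*(b) If $q(p-1)<1$, put*
$$\theta=\frac{1-q(p-1)}{q+1}.$$
*Then $v_n(i)-ng=O(n^\theta)$ for each $i$ in every model of $\mathcal M(p,q)$. In some model of this class, $\liminf\,(ng-v_n(i))/n^\theta>0$ for all $i$.*

*(c) In the remaining cases, namely $q(p-1)=1$, or $q=1$ and $p>2$, both statements of (b) hold with $\log n$ in place of $n^\theta$.*

*(d) For every non-decreasing $\Psi:[0,\infty)\to[0,\infty)$ there is a model in $\mathcal M(1,1)$ such that $\sup_h\sum_j\pi_j(h)\Psi(|v(j)|)<\infty$ and $v_n(i)-ng\to-\infty$ for all $i$.*

*The examples have at most two decisions in each state. Their costs lie in $[0,2]$, except when $q=1$ and $p>2$.*

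*Remark 2.1.* For bounded costs, assumption 5 of [10] says that $v$ is bounded. By (d), no integrability condition on $v$ can take its place, even if it is imposed uniformly over the stationary policies. With first moments only, the worst case is of order $\sqrt n$. In each example every stationary policy is average cost optimal, and its own $n$-stage cost minus $ng$ converges. The divergence comes entirely from decisions that depend on the horizon.

## 3. An exact criterion in inventory theory.

The demands $\xi_1,\xi_2,\dots$ are independent copies of a non-negative integer variable $\xi$, with $\phi(j)=P\{\xi=j\}$ and finite mean $\mu$. As in [10], we assume that $\phi(j)>0$ for all $j\ge r$, for some integer $r\ge0$. Delivery is immediate and unfilled demand is backlogged.

An order of $j$ units costs $K\delta(j)+cj$, where $K\ge0$, $c>0$, $\delta(0)=0$ and $\delta(j)=1$ for $j\ge1$. A period with stock $k$ after ordering costs $L(k)\ge0$, and $L(k)\to\infty$ as $|k|\to\infty$. Instead of convexity we assume that $L$ is *quasi-convex*: for some $k_0$, it is non-increasing for $k\le k_0$ and non-decreasing for $k\ge k_0$.

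Let $v_0=0$ and

$$v_n(i)=\inf_{k\ge i}\{c(k-i)+K\delta(k-i)+L(k)+Ev_{n-1}(k-\xi)\}.\tag{3.1}$$

Let $g$ be the minimal average cost and $v$ the relative value function, both described in B) below. Put $\ell(y)=1+L(-y)$ and

$$\Gamma(T)=\int_0^T E\max_{0\le y\le\xi}\{cy-t\,\ell(y)\}^+\,dt ,\tag{3.2}$$

where $y$ runs through the integers. By dominated convergence, $\Gamma(T)=o(T)$.

**Theorem 3.** *In the above model, (2.3) holds for all integers $i$ if*

$$\sum_{x=1}^\infty\frac{x\,P\{\xi\ge x\}}{1+L(-x)}<\infty .\tag{3.3}$$

*If the series diverges, then $\Gamma(n)\to\infty$ and*

$$\lim_{n\to\infty}\frac{ng-v_n(i)}{\Gamma(n)}=1\qquad\text{for all integers } i.\tag{3.4}$$

We first record two standard facts (cf. [13], [15], [16]) and verify them under the present hypotheses.

**A) The finite period model.** The numbers $v_n(i)$ are finite, since one may order up to $i$ in every period. Put $h_n(i)=v_n(i)+ci$ and $G_n(k)=L(k)+c\mu+Eh_{n-1}(k-\xi)$. Then
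$$h_n(i)=\inf_{k\ge i}\{K\delta(k-i)+G_n(k)\}.$$
Hence $h_n(i)\le K+h_n(k)$ for $i\le k$, and this is also true for $n=0$. So

$$G_n(k)\ge G_n(i)+L(k)-L(i)-K\qquad\text{for } i\le k .$$

Take $U\ge\max(k_0,0)$ so large that $L(k)\ge L(k_0)+K$ for $k>U$. Let $i\le U<k$. If $i\ge k_0$, ordering up to $k$ is no better than not ordering. If $i<k_0$, it is no better than ordering up to $k_0$. We may therefore use the model of section 2 with $I=\{i\mid i\le U\}$ and $A(i)=\{i,\dots,U\}$.

**B) The infinite period model.** For $L(k_0)\le\gamma\le L(k_0)+K$, let $s$ be the least integer with $L(s)\le\gamma$. Put $L_\gamma(i)=L(i)-\gamma$ for $i\ge s$ and $L_\gamma(i)=0$ for $i<s$, and define

$$H(i)=\sum_{t=0}^\infty EL_\gamma(i-\xi_1-\dots-\xi_t).$$

For $i\le k_0$ we have $L_\gamma(i)=\min(L(i)-\gamma,0)$. So $H(i)$ is continuous in $\gamma$, vanishes for $i<s$, and is non-increasing for $i\le k_0$. Also $H(i)\to\infty$ as $i\to\infty$, uniformly in $\gamma$.

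The minimum of $H$ is $0$ when $\gamma=L(k_0)$, and at most $-K$ when $\gamma=L(k_0)+K$. We can therefore fix $\gamma$ and $S\ge k_0$ with $H(S)=\min H=-K$.

We have $H(i)\le K+H(k)$ for $i\le k$. For $i\le k_0$ this holds because $H(i)\le0$. For $i>k_0$ it follows by induction on $i$ from

$$(1-\phi(0))\{H(i)-H(k)\}=L(i)-L(k)+\sum_{j\ge1}\phi(j)\{H(i-j)-H(k-j)\}.$$

The function $G(k)=L(k)-\gamma+EH(k-\xi)$ equals $H(k)$ for $k\ge s$, and equals $L(k)-\gamma>0$ for $k<s$. Hence

$$b(i,k)=K\delta(k-i)+G(k)-H(i)\ge0\qquad\text{for } k\ge i,$$

with equality for the decisions of the $(s,S)$ policy. This is (2.2) with $g=\gamma+c\mu$ and $v(i)=H(i)-ci$. The $(s,S)$ policy has average cost $g$, and (3.9) below shows that no policy does better.

*Proof of theorem 3.* Take $U\ge S$ and put $u_n(i)=ng+v(i)-v_n(i)$. Then $u_0=v$ and

$$u_n(i)=\max_{i\le k\le U}\{-b(i,k)+Eu_{n-1}(k-\xi)\},\qquad i\le U.\tag{3.5}$$

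Put $M=K+cU$. Since $v\ge-M$ on $I$ and $\min_kb(i,k)=0$, we have $u_n\ge-M$ for all $n$.

Fix $0<\varepsilon<1$. Choose a power of two $y_0\ge1$ such that $y_0>-s$ and $\varepsilon\ell(y_0)\ge g+K+1$. Then $\ell(y)$ is non-decreasing for $y\ge y_0$. For $t\ge0$ define

$$\psi_t(x)=\max_{y_0\le y\le x}\{cy-t\ell(y)\}^+\quad\text{for }x\ge y_0,\qquad \psi_t(x)=0\quad\text{for }x<y_0 .$$

This function is non-decreasing in $x$ and non-increasing in $t$, and it vanishes for $t\ge cx$. By the monotonicity of $\ell$,

$$\psi_t(x+d)\le\psi_t(x)+cd\qquad\text{for } x\ge y_0,\ d\ge0 .\tag{3.6}$$

For arbitrary $x$, the difference $\psi_t(x+d)-\psi_t(x)$ is therefore at most $c(d+y_0)$, and it vanishes for $t\ge c(x+d)$. As $\mu<\infty$, a fixed shift of $\xi$ changes $\int_0^TE\psi_t(\xi)\,dt$ by a bounded amount. The values $y<y_0$ contribute at most $(cy_0)^2/2$ to (3.2). Comparing a sum of non-increasing terms with an integral, we get for each fixed $\alpha>0$ and each fixed integer $d$

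$$\sum_{m=0}^{n-1}E\psi_{\alpha m}(\xi+d)=\alpha^{-1}\Gamma(\alpha n)+O(1).\tag{3.7}$$

*Upper bound.* Take $\alpha=1-\varepsilon$. Let $M_0\ge0$ be an upper bound for $v(i)$ on $-y_0<i\le U$, and put
$$M_n=M_0+\sum_{m=0}^{n-1}E\psi_{\alpha m}(\xi+y_0).$$
We claim that

$$u_n(i)\le M_n+\psi_{\alpha n}(-i)\qquad\text{for all } i\le U.\tag{3.8}$$

For $n=0$ this holds because $v(-x)=cx=\psi_0(x)$ for $x\ge y_0$. Assume it for $n-1$ and consider the terms of (3.5). A decision $k\ge-y_0$ gives at most $M_{n-1}+E\psi_{\alpha(n-1)}(\xi+y_0)=M_n$.

Now let $k=-y$ with $y_0<y\le-i$. Then $b(i,k)\ge L(-y)-\gamma\ge\alpha\ell(y)+c\mu$. By (3.6), this decision gives at most

$$M_{n-1}+\psi_{\alpha(n-1)}(y)-\alpha\ell(y)\le M_{n-1}+\psi_{\alpha n}(y)\le M_n+\psi_{\alpha n}(-i).$$

The first inequality uses $\ell(y')\le\ell(y)$ for $y_0\le y'\le y$. This proves (3.8). By (3.7), for each fixed $i$,

$$u_n(i)\le(1-\varepsilon)^{-1}\Gamma(n)+O(1).\tag{3.9}$$

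*Lower bound.* Take $\beta=1+\varepsilon$. Suppose $m\ge1$ periods remain, the stock is $-x$, and $y_0\le y\le x$. Ordering up to $-y$ in every period has expected cost at most $c(x-y)+m\{K+c\mu+L(-y)\}$. Since $g\ge c\mu$ and $K\le\varepsilon\ell(y)$, this gives $u_m(-x)\ge cy-\beta m\ell(y)$. Hence

$$u_m(-x)\ge\psi_{\beta m}(x)\qquad\text{whenever }\psi_{\beta m}(x)>0 .\tag{3.10}$$

Choose $N\ge1$ with $\sum_{m\ge N}P\{c\xi>m\}\le\varepsilon$, and let $n>N$. Let $X_t$ be the stock after $t$ periods under the $(s,S)$ policy, with $X_0=i$. By (3.5), $u_{n-t}(X_t)$ is a submartingale. It is integrable by (3.8) and $u_m\ge-M$. Moreover $-X_t\ge\xi_t-U$.

The variables $Y_t=\psi_{\beta(n-t)}(\xi_t-U)$, $1\le t\le n-N$, are independent. By the choice of $N$, they all vanish with probability at least $1-\varepsilon$. Stop at the first $t$ with $Y_t>0$, or at $n-N$ if there is none. In the first case the stopped submartingale is at least $Y_t$, by (3.10). In the second it is at least $-M$. Therefore

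$$u_n(i)\ge-M+\sum_{t=1}^{n-N}P\{Y_1=\dots=Y_{t-1}=0\}\,EY_t\ge-M+(1-\varepsilon)\sum_{m=N}^{n-1}E\psi_{\beta m}(\xi-U).$$

By (3.7),

$$u_n(i)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\Gamma(n)-O(1).\tag{3.11}$$

Since $\varepsilon$ is arbitrarily small and $U$ arbitrarily large, (3.9) and (3.11) prove (3.4) when $\Gamma(\infty)=\infty$.

*The criterion.* Let $V(x)=\sum 4^j/\ell(2^j)$, the sum being over all $j$ with $y_0\le2^j\le x$. We have

$$\frac{c^2}{8}V(x)\le\int_0^\infty\psi_t(x)\,dt\le2c^2V(x).\tag{3.12}$$

For the right inequality, bound $\psi_t(x)$ by the sum of $\{c2^{j+1}-t\ell(2^j)\}^+$ over the same $j$. For the left inequality, note that for each of these $j$ the region under the graph of $t\mapsto\psi_t(x)$ contains the rectangle
$$[0,\,c2^{j-1}/\ell(2^j)]\times[c2^{j-2},\,c2^{j-1}),$$
and that these rectangles are disjoint.

Thus $\Gamma(\infty)<\infty$ if and only if $\sum_j4^jP\{\xi\ge2^j\}/\ell(2^j)<\infty$. Since $P\{\xi\ge x\}/\ell(x)$ is non-increasing for $x\ge y_0$, this is equivalent to (3.3) by condensation.

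*Convergence.* Let $\Gamma(\infty)<\infty$, so that $M_\infty=\lim M_n$ is finite. Under the $(s,S)$ policy, each state $j\le s-r$ is entered from every state in one step with probability at least $\min_{s\le k\le U}\phi(k-j)>0$. So assumption A holds, and $I_f$ contains all $j\le s-r$. By (3.8) and lemma 1 of the appendix, $u_n$ tends on $I_f$ to a finite constant $\lambda$.

As in [10], consider $\bar u=\limsup u_n$ and $\underline u=\liminf u_n$. Both lie between $-M$ and $M_\infty$. Since $-M\le u_n(j)\le M_\infty+c|j|$, Fatou's lemma applies to (3.5) in both directions and gives

$$\bar u(i)\le\max_{i\le k\le U}E\bar u(k-\xi),\qquad \underline u(i)\ge\min_{i\le k\le U}E\underline u(k-\xi).$$

For every $k\le U$ we have $P\{k-\xi\in I_f\}\ge\rho$, where $\rho=P\{\xi\ge U-s+r\}>0$. Hence each of the finite non-negative numbers $\sup(\bar u-\lambda)$ and $\sup(\lambda-\underline u)$ is at most $1-\rho$ times itself, and so is zero. Thus $u_n(i)\to\lambda$ for all $i\le U$. As $u_n$ does not depend on $U$, the theorem follows. ∎

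**Corollary.** *Consider demands and costs satisfying the assumptions of this section.*

*(a) For a given demand, (2.3) holds for every $L$ if and only if $E\xi^2<\infty$.*

*(b) For a given $L$, (2.3) holds for every demand if and only if $\liminf_{x\to\infty}L(-x)/x>0$.*

*Proof.* Either condition implies (3.3).

If $E\xi^2=\infty$, take $L(k)=k$ for $k\ge0$ and $L(-x)=\sum_{y=1}^xyP\{\xi\ge y\}$. Then the series (3.3) diverges by the Abel–Dini theorem.

If the lower limit in (b) is zero, choose positive integers $x_1<x_2<\dots$ with $\ell(x_j)\le2^{-j}x_j$. Take a positive $\phi$ with finite mean and $\phi(x_j)\ge2^{-j-1}/x_j$. The series (3.3) equals $E\sum_{x=1}^{\xi}x/\ell(x)$. For each large $j$, the event $\xi=x_j$ contributes at least $\phi(x_j)x_j^2/(4\ell(x_j))\ge1/8$ to this expectation. ∎

Part (b) shows that what the conjecture needs from convexity is at least linear growth of the shortage cost.

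*Remark 3.1.* Let $c=1$, $L(k)=|k|^b$ and $P\{\xi\ge x\}=x^{-a}$ for $x\ge1$, where $0<b<1<a$. The conjecture holds exactly when $a+b>2$. With $x_t=t^{1/(1-b)}$, the integrand of (3.2) is asymptotic to

$$\int_{x_t}^\infty(1-tbx^{b-1})x^{-a}\,dx=\frac{a(1-b)}{(a-1)(a-b)}\,t^{-(a-1)/(1-b)} .$$

For $a+b<2$, therefore, $ng-v_n(i)$ has order $n^{(2-a-b)/(1-b)}$, and every exponent in $(0,1)$ occurs. For $a=3/2$ and $b=1/2$ we get $ng-v_n(i)\sim\frac32\log n$, whatever the value of $K$.

*Remark 3.2.* In all these models the optimal $(s,S)$ chain is uniformly ergodic and $v$ has a finite stationary mean. The $n$-period cost of that policy is $ng+O(1)$. So when (3.3) fails, its loss against the $n$-period optimum is unbounded and asymptotic to $\Gamma(n)$.

*Remark 3.3.* In [10] the terminal cost $v_0(i)=-ci$ is also considered. For that choice, $v_n(i)+ci-nc\mu$ satisfies (3.1) with $c=0$ and zero terminal cost. The upper bound and the convergence argument then apply with $\psi\equiv0$, so the limit is always finite. The two conventions give the same limit theorem for convex $L$, but not for quasi-convex $L$.

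## Appendix.

We prove theorems 1 and 2. Assumption A is in force, $P$ is the transition matrix of $f$ on $I_f$, and $u_n=ng+v-v_n$. We write $\pi x=\sum_j\pi_jx(j)$. We use the facts $p_{ij}^{(n)}\to\pi_j$ and $p_{ij}^{(n)}\le\pi_j/\pi_i$ for $i,j\in I_f$ (see [5]).

The first lemma is a variant of theorem 1 of [10] and rests on the same inequality.

**Lemma 1.** *There is a $\lambda\in(-\infty,\infty]$ such that $u_n(i)\to\lambda$ for all $i\in I_f$. Moreover,*

$$u_{n+l}(i)\ge p_{ij}^{(l)}u_n(j)-\pi v^-/\pi_i\qquad\text{for } i,j\in I_f\text{ and } n,l\ge0.\tag{1}$$

*Proof.* Suppose that $u_{n-1}$ is finite on $I_f$ and $\pi u_{n-1}^-\le\pi v^-$, as is the case for $n=1$. Since $u_{n-1}\le(n-1)g+v$, the series $Pu_{n-1}$ converges absolutely. Using the decision $f(i)$ in (2.1) gives $u_n\ge Pu_{n-1}$. Hence $u_n$ is finite and $\pi u_n^-\le\pi v^-$. By induction this holds for all $n$, and $u_{n+l}\ge P^lu_n$ gives (1).

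Put $d_0=v^+$ and $d_k=u_k-Pu_{k-1}\ge0$ for $k\ge1$. Then

$$u_n(i)+P^nv^-(i)=\sum_{k=0}^n\sum_jp_{ij}^{(n-k)}d_k(j).$$

Each term on the right tends to $\pi_jd_k(j)$ and is at most $\pi_jd_k(j)/\pi_i$. So the right side tends to $\sum_k\pi d_k$. This follows by dominated convergence if that sum is finite, and by Fatou's lemma otherwise. Finally, $P^nv^-(i)\to\pi v^-<\infty$. ∎

From now on we normalize $v(z)=0$, so that $u_n(z)=ng-v_n(z)$. Suppose $E_R\{|v(X_t)|;\tau>t\}$ is finite for all $t$. Summing (2.2) along the first cycle gives

$$J_n(R)\le E_R\{v(X_n);\tau>n\},\tag{2}$$

with equality if $R$ uses only minimizing decisions. The proof of lemma 1 shows that $P^n|v|$ is finite, so this applies to $f$. With $\eta_n=E_f\{v^-(X_n);\tau>n\}$ and $m=E_f\tau=1/\pi_z$, we obtain

$$w_n\ge J_n(f)\ge-\eta_n,\qquad\text{where }\ \eta=\sum_n\eta_n=m\,\pi v^-<\infty .\tag{3}$$

Let $R_n$ attain the maximum in (2.4). Put $Q_n(j)=P_{R_n}\{\tau>j\}$ and $Q(j)=P_f\{\tau>j\}$.

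**Lemma 2.**

*(a) $u_n(z)\le\sum_{k=1}^nw_k^+$.*

*(b) If $\sum_{j<k}Q_k(j)\le T$ for all $k$, then*
$$u_n(z)\ge\frac n{2T}\min_{n/2\le k\le n}w_k^+-\eta .$$

*(c) If $T^*=\sum_j\sup_{k>j}Q_k(j)$ is finite, there are $\omega>0$ and $N$ such that, for all $n$,*
$$u_n(z)\ge\frac{\omega}{2m}\sum_{k=1}^{n-N}w_k^+-\eta .$$

*Proof.* We have $u_n(z)=\max_RE_R\sum_{t<n}\{g-c(X_t,\Delta_t)\}$. Split this sum at the visits to $z$. Given the past, a cycle begun at time $l$ contributes at most $w_{n-l}$ in expectation. This proves (a).

For the lower bounds, fix $0<\omega\le1$ and use the following policy. At each time $l<n$ with $X_l=z$, select $R_{n-l}$ with probability $\omega$ and $f$ otherwise, and follow the selected policy until the next return. Let $y_l=P\{X_l=z\}$. By (3),

$$u_n(z)\ge\sum_{l<n}y_l\{\omega w_{n-l}+(1-\omega)J_{n-l}(f)\}\ge\omega\sum_{l<n}y_lw_{n-l}^+-\eta .\tag{4}$$

Decomposing according to the last visit to $z$ up to time $t$ gives

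$$\sum_{l=0}^ty_l\{\omega Q_{n-l}(t-l)+(1-\omega)Q(t-l)\}=1,\qquad 0\le t<n.\tag{5}$$

For (b), take $\omega=1$ and sum (5) over $t\le n/2$. This gives $T\sum_{l\le n/2}y_l\ge n/2$, and (b) follows from (4).

For (c), write (5) as the convolution equation $(Q*y)_t=1-\omega e_t$, where

$$e_t=\sum_{l\le t}y_l\{Q_{n-l}(t-l)-Q(t-l)\},\qquad |e_t|\le T^*+m .$$

We invert $Q$ as Erdős, Feller and Pollard [6] did. The series $\sum_jQ(j)\zeta^j$ equals $m$ at $\zeta=1$, and equals $(1-E_f\zeta^\tau)/(1-\zeta)$ elsewhere in $|\zeta|\le1$. By aperiodicity it has no zero in that disc. By Wiener's theorem, its reciprocal is a power series whose coefficients $\chi_t$ satisfy $D=\sum|\chi_t|<\infty$.

Convolving $Q$ with the sequence $p_{zz}^{(t)}$ gives the constant sequence $1$. Hence

$$y_t=p_{zz}^{(t)}-\omega(\chi*e)_t\ge p_{zz}^{(t)}-\omega D(T^*+m),\qquad t<n .$$

Since $p_{zz}^{(t)}\to1/m$, we can choose $\omega$ and $N$, independently of $n$, such that $y_t\ge1/(2m)$ for $N\le t<n$. Now (4) gives (c). ∎

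*Proof of theorem 1.* Part (a) follows from lemmas 1 and 2(a).

For (b) we first bound the time spent in $F$ during a cycle. Let $I_0=\{z\}$. Let $I_{l+1}$ consist of $I_l$ and of all states from which every decision leads into $I_l$ with positive probability. Since the decision sets are finite, each state outside $\bigcup I_l$ has a decision which avoids $\bigcup I_l$ surely. Under a stationary policy using these decisions, $z$ cannot be reached from such a state. By assumption B, therefore, $F\subset I_l$ for some $l$.

By induction on $l$, the probability of reaching $z$ within $l$ steps from a given state of $I_l$ is bounded away from zero over all policies. As $F$ is finite, the expected number of further visits to $F$ before time $\tau$ is bounded, uniformly over histories and policies. Now $g-c(i,a)\le-\varepsilon+(g+\varepsilon)1_F(i)$. So there is a constant $C$ such that, for all $R$ and $0\le k\le n$,

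$$J_n(R)\le J_k(R)+C\,P_R\{\tau>k\}-\varepsilon\sum_{t=k}^{n-1}P_R\{\tau>t\}.\tag{6}$$

Take $R=f$ in (6) and let $n\to\infty$. By (3),

$$w_k\ge J_k(f)\ge-CQ(k)\ge-Cm/(k+1).\tag{7}$$

Next take $R=R_n$ in (6). With $w_0=0$,

$$\varepsilon\sum_{t=k}^{n-1}Q_n(t)\le w_k-w_n+CQ_n(k).\tag{8}$$

The case $k=0$ shows that $w_n\le C$. Together with (7), it also shows that lemma 2(b) applies with $T=C(m+1)/\varepsilon$. In particular $Q_n(k)\le T/(k+1)$ for $k<n$. Substituting this in (8) gives

$$w_k\ge w_n-CT/(k+1)\qquad\text{for } k\le n.\tag{9}$$

For $1\le j<n$, take $k=\lceil j/2\rceil$ in (8). The left side is at least $\varepsilon jQ_n(j)/2$. Hence, for a constant $C'$,

$$Q_n(j)\le C'\big\{w^+_{\lceil j/2\rceil}/j+1/j^2\big\}.\tag{10}$$

If $\sum w_n^+/n<\infty$, then (10) shows that lemma 2(c) applies. With lemma 2(a) and $w_n\le C$, this proves the statement on the exact order.

Finally, suppose $u_n(z)$ is bounded. Then lemma 2(b) and (9) give $w_n^+=O(1/n)$. So $\sum w_n^+/n<\infty$, lemma 2(c) applies, and $\sum w_n^+<\infty$. Thus $\sum w_n^+=\infty$ forces $\lambda=\infty$ in lemma 1. ∎

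**Lemma 3.** *Suppose every stationary policy gives an irreducible, aperiodic, positive recurrent chain and (2.5) holds. Then $w_n^+=O(n^{-\kappa})$, where*

$$\kappa=\frac{pq}{q+1}\ \text{ if } p\le q+1,\qquad \kappa=1+(p-1)\Big(1-\frac1q\Big)\ \text{ if } p>q+1 .$$

*Proof.* For a stationary policy $h$,
$$E_h\sum_{t<\tau}|v(X_t)|^q=E_h\tau\cdot\sum_j\pi_j(h)|v(j)|^q ,$$
which is at most a constant $W$ by (2.5).

The same bound holds for every policy. To see this, stop the system at $\tau$, truncate the reward $|v|^q$ and discount it. The resulting problem has bounded rewards and finite decision sets, so it has an optimal stationary policy, and its value is at most $W$. Now remove the truncation and the discount by monotone convergence.

By (2.5) there are numbers $x_n=O(n^{-p})$ with $P_R\{\tau>n/2\}\le x_n$ for all $R$. Let $d$ be an integer with $1\le d\le n/2$. Since the costs are non-negative, (2) gives, for $n-d<k\le n$,

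$$J_n(R)\le J_k(R)+gdx_n\le E_R\{|v(X_k)|;\tau>k\}+gdx_n .$$

Average over these $d$ values of $k$ and apply Hölder's inequality. We get

$$w_n\le d^{-1}W^{1/q}(dx_n)^{1-1/q}+gdx_n .$$

The choice $d=\lceil n^{\min(1,\,p/(q+1))}/4\rceil$ proves the lemma. ∎

*Proof of theorem 2.* We have $\kappa>1$ in case (a), $\kappa=1-\theta$ in case (b), and $\kappa=1$ in case (c). So lemmas 1, 2(a) and 3 give (a) and the upper bounds in (b) and (c). Inequality (1) carries both upper and lower bounds from $z$ to every state. It remains to construct the examples.

*The transition law.* We use a ladder with optional exits, a device familiar from Fisher and Ross [8]. Each exit leads to a waiting line in which the controller can adjust the timing.

Let $\sigma=2^{-p}$, and let $B_k$ be integers with $1\le B_k\le2^k$. The states are the *rungs* $k=0,1,\dots$, where $z$ is rung $0$, together with one *branch* for each $k$. Branch $k$ consists of waiting states $(k,j)$, $1\le j\le2^{k+3}$, and path states $[k,j]$, $1\le j\le2B_k-1$.

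- At rung $k$ one chooses $e\in\{2^{-k-2},1/2\}$. The next state is $z$, $(k,1)$ or rung $k+1$, with probabilities $1-\sigma$, $\sigma e$ and $\sigma(1-e)$.
- At $(k,j)$ with $j<2^{k+3}$ one chooses $e\in\{0,1/2\}$. The next state is $[k,1]$ with probability $e$, and $(k,j+1)$ otherwise. The last waiting state leads to $[k,1]$.
- The path states are passed in order, and the last one leads to $z$.

Every stationary policy gives an irreducible aperiodic chain. Under an arbitrary policy, let $r_k$ be the probability that the first cycle visits rung $k$, and $\rho_k$ the probability that it enters branch $k$. Then $r_0=1$ and $r_{k+1}+\rho_k=\sigma r_k$. Dividing by $\sigma^{k+1}$ and summing gives

$$r_k\le2^{-pk},\qquad\sum_k2^{pk}\rho_k\le1 .\tag{11}$$

A cycle through branch $k$ has length at most $2^{k+4}$. A cycle returning directly from rung $k$ has length $k+1$. By (11), $\sup_RE_R\tau^p<\infty$.

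*The costs.* We shall specify $v\ge0$ with $v(z)=0$ and $\sum_jp_{ij}(a)v(j)\le v(i)+1$ for all $i$ and $a$. We then put

$$g=1,\qquad c(i,a)=1+v(i)-\sum_jp_{ij}(a)v(j)\ge0 .$$

Equation (2.2) holds and every decision attains its minimum, so (2) is an equality.

Given $n\ge4$, let $k$ satisfy $2^{k+2}\le n<2^{k+3}$. Then $1\le n-k-B_k<2^{k+3}$. Choose $e=1/2$ at rung $k$ and at $(k,n-k-B_k)$, and the smaller value of $e$ everywhere else. The first cycle is then in $[k,B_k]$ at time $n$ with probability at least
$$\frac14\,\sigma^{k+1}\prod_{l<k}(1-2^{-l-2})\ge\frac{\sigma^{k+1}}8 .$$
Hence

$$w_n\ge\tfrac18\,n^{-p}\,v([k,B_k])\qquad\text{for } 2^{k+2}\le n<2^{k+3}.\tag{12}$$

*First choice of $v$.* Let $v([k,j])=\min(j,2B_k-j)$, and let $v=0$ on all other states. Since $v$ changes by at most $1$ in a transition, the costs lie in $[0,2]$.

If $q(p-1)\le1$, then $p\le q+1$, and we may take $B_k=\lfloor2^{pk/(q+1)}\rfloor$. By (11),
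$$E_R\sum_{t<\tau}v(X_t)^q\le\sum_k2\rho_kB_k^{q+1}\le2,$$
so (2.5) holds. By (12), $w_n$ is at least a positive multiple of $n^{-pq/(q+1)}$ for $n\ge4$.

When $q(p-1)<1$, lemma 2(b) gives the lower bound of order $n^\theta$. When $q(p-1)=1$, we have $p>1$ and $\sup_kQ_k(j)=O(j^{-p})$. Then lemma 2(c) gives the lower bound of order $\log n$.

For (d), take $p=1$ and let $B_k\to\infty$ so slowly that $B_k\{B_k+\Psi(B_k)\}=O(2^k)$. By (11), the stationary means of $v$ and $\Psi(v)$ are bounded over the stationary policies. By (12), $nw_n\to\infty$. Lemma 2(b) gives $u_n(z)\to\infty$.

*Second choice of $v$.* Let $q=1$ and $p>2$. Take $B_k=1$, and let $v=2^{(p-1)k}$ on rung $k$ and on all of branch $k$, except that $v(z)=0$. From rung $k$ the expected next value of $v$ is at most $\sigma2^{(p-1)(k+1)}=2^{(p-1)k}/2$. From a branch state $v$ cannot increase. So the costs are non-negative. By (11),

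$$E_R\sum_{t<\tau}v(X_t)\le\sum_k(r_k+2^{k+4}\rho_k)\,2^{(p-1)k}\le18 ,$$

so (2.5) holds. By (12), $w_n$ is at least a positive multiple of $1/n$ for $n\ge4$. Lemma 2(c) gives the lower bound of order $\log n$.

It remains to check assumption 1 of [10] in these examples. Every decision attains the minimum in (2.2), so $0\le E_R\{v(X_n)\mid X_0=i\}\le u_n(i)$ for all $R$. Lemmas 1–3 do not use that assumption, and with $p=q=1$ they give $u_n(i)=O(\sqrt n)$. Hence $E_R\{v(X_n)\mid X_0=i\}/n\to0$. ∎
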